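# Logarithmic Pooling with a Learned Prior: Regret $T^{n/(2n+1)}$ for $n$ Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator combines the forecasts of $m$ calibrated experts over $n$ outcomes for $T$ time steps and is scored by log loss. Neyman and Roughgarden showed that the weights of a logarithmic pool can be learned with $O(\sqrt T\log T)$ expected regret. We ask how far this guarantee can be strengthened. Our benchmark is the *generalized* logarithmic pool, the externally Bayesian rule that multiplies the pool by an arbitrary prior. For fixed $m,n\ge2$, we show that the minimax regret is $T^{n/(2n+1)}$, up to a factor smaller than $\log\log T$. The stronger benchmark can therefore be met with polynomially less regret, but no exponent below $1/2$ works for every $n$. More generally, when the log prior is linear in features that take finitely many values, the exponent is $\kappa/(2\kappa+1)$, where $\kappa$ measures the longest minimal linear dependence among feature differences. For paired comparisons on a graph, $\kappa$ is the length of the longest cycle.

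## 1 Introduction

### 1.1 Logarithmic pooling with a prior

Let $p^1,\dots,p^m\in\Delta^n$ be forecasts of the same event. Their logarithmic pool with weights $w\in\Delta^m$ gives outcome $j$ a probability proportional to $\prod_i(p^i_j)^{w_i}$. A standard argument for this rule is that it is *externally Bayesian*: pooling commutes with updating on shared evidence [Genest, 1984].

That argument supports a larger family, the *generalized logarithmic pools*

$$q_j\;\propto\;e^{\theta_j}\prod_{i=1}^m(p^i_j)^{w_i},\qquad \theta\in\mathbb R^n \tag{1}$$

[Genest, McConway and Schervish, 1986]. We call $e^\theta$ the *prior*. In the language of regression, $\theta$ is the intercept.

### 1.2 Calibrated experts can need a prior

A single calibrated forecast gains nothing from an intercept. A pool of calibrated forecasts can gain a great deal.

**Example 1.1.** Let $m=n=2$, and let the following cases be equally likely.

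| Expert 1's probability of Outcome 1 | Expert 2's probability of Outcome 1 | Outcome |
|---|---|---|
| 50% | 50% | 1 |
| 50% | 0% | 2 |
| 0% | 50% | 2 |

Both experts are calibrated. Every ordinary logarithmic pool says 50% in the first case, so its expected loss is at least $\frac13\ln2$. With equal weights and $\theta_1-\theta_2\to\infty$, the loss of (1) tends to zero.

The prior can thus be worth $\Omega(T)$ over $T$ steps, and calibration places no bound on the size of the best $\theta$.

### 1.3 Enlarging the benchmark

Neyman and Roughgarden [2023] introduced the following game. At each step an algorithm commits to weights. An adversary then chooses a joint distribution of forecasts and outcome under which every expert is calibrated, and a sample is drawn from it. They obtained $O(\sqrt T\log T)$ expected regret against the best weights in hindsight. They also gave an $\Omega(\sqrt T)$ lower bound for mirror descent with a constant step size.

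We study the same game when both the algorithm and the benchmark may use any rule of the form (1), with no restriction on $\theta$. We keep the weights nonnegative. The characterization of Genest, McConway and Schervish also admits negative weights, but allowing them makes the regret linear (Proposition A.1).

### 1.4 Our main result

For fixed $n\ge2$, all $m\ge2$, and $T$ at least a constant times $m^2$, the minimax regret lies between constant multiples of

$$m^{\frac{n+1}{2n+1}}\,T^{\frac n{2n+1}}\qquad\text{and}\qquad(m\ln\ln T)^{\frac{n+1}{2n+1}}\,T^{\frac n{2n+1}}.$$

The exponent is $2/5$ for two outcomes, $3/7$ for three and $4/9$ for four. The lower bound holds for every algorithm, even against a known i.i.d. adversary. Once $n\ge\ln T$, it becomes $\Omega(\sqrt{T/\ln T})$.

The number of outcomes enters the exponent for the following reason. Copies of Example 1.1 push $\theta_1$ above $\theta_2$, push $\theta_2$ above $\theta_3$, and so on. The adversary closes this chain into a cycle with an event of probability about $\varepsilon$, in which Outcome $n$ occurs although the experts favored Outcome 1 at odds $1/\varepsilon$. The forces on $\theta$ balance when each gap equals $\ln(1/\varepsilon)$. The *best* rule then gives the rare event probability about $\varepsilon^n$, so its loss on that event is linear in the weights up to an error of order $\varepsilon^n$. Choosing weights in hindsight gains about $\sqrt{\varepsilon T}$ from random fluctuations and pays about $\varepsilon^{n+1}T$ for curvature. Optimizing $\varepsilon$ gives $T^{n/(2n+1)}$.

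The upper bound shows that such cycles are the only obstacle. The first-order condition for the best prior says that the probability placed on wrong outcomes forms a circulation on the set of outcomes. By decomposing it into cycles, we show that a nearly optimal rule has loss above $z$ on only $O(Te^{-z/n})$ steps in expectation. A version of exponential weights turns this tail bound into the matching regret bound.

Both arguments apply to any prior that is log-linear in finitely many feature vectors, so we prove them in that generality.

## 2 Related work

### 2.1 Opinion pooling

Genest, McConway and Schervish [1986] study externally Bayesian rules in which the unnormalized probability of an outcome depends only on that outcome and the probabilities reported for it. Under regularity conditions, and with at least four outcomes, these rules have the form (1) with real weights summing to one. We use this only as motivation. Chen, Peng and Tang [2026] analyze log-odds rules, including a version that uses the prior, in a one-shot robust model.

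The closest work to ours is that of Neyman and Roughgarden [2023]. The calibrated adversary is theirs, as is the idea of using calibration to control how often an expert is badly wrong. Their pools have no prior. We know of no earlier regret bound for (1) in their model.

### 2.2 Online logistic regression

Our problem is a form of proper online logistic regression. For parameters of norm at most $D$ and $T=O(e^D)$, Hazan, Koren and Levy [2014] prove lower bounds of $\Omega(D^{2/3}T^{1/3})$ in one dimension and $\Omega(\sqrt{DT})$ in higher dimensions. We borrow their idea of holding the optimum in a region where some losses are nearly linear. Their hard covariates vary with $D$ or $T$. Here the features of the prior are fixed, its parameter is unbounded, and the remaining covariates must be calibrated.

Improper algorithms, which see the covariates before predicting, can attain logarithmic regret [Foster et al., 2018; Qian, Rakhlin and Zhivotovskiy, 2024]. Our algorithm must commit first.

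### 2.3 Tools

Our algorithm combines exponentially weighted averaging [Kivinen and Warmuth, 1999], a linearized update in the spirit of Prod [Cesa-Bianchi, Mansour and Stoltz, 2007], and aggregation at more than one scale [Cesa-Bianchi and Lugosi, 1999]. The decomposition in Lemma 5.1 is classical [Rockafellar, 1969], and $\kappa$ is an $\ell_1$ relative of the circuit imbalance of linear programming [Ekbatani, Natura and Végh, 2021]. Logarithmic bounds on the norm of near-optimal parameters, like the one in Lemma 5.2(a), are known for maximum entropy problems [Straszak and Vishnoi, 2019]. The new ingredients are the tail bound in Lemma 5.2(c) and the calibrated construction that matches it.

## 3 Preliminaries

### 3.1 Calibration

Let $J\in[n]$ be the outcome. Expert $i$ is *calibrated* if $\Pr[J=j\mid p^i]=p^i_j$ for all $j$. In that case $p^i_J>0$ almost surely, and

$$\mathbb E[1/p^i_J]=\mathbb E\,\#\{j:p^i_j>0\}\le n. \tag{2}$$

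Our upper bound uses calibration only through (2).

### 3.2 The learning problem

A *design* is a finite nonempty set $\mathcal X$ of *question types*. A type $x=(x_1,\dots,x_n)$ assigns a feature vector $x_j\in\mathbb R^d$ to each outcome. A *rule* is a pair $y=(w,\theta)\in\Delta^m\times\mathbb R^d$, and its forecast is

$$q_j(y)\propto e^{\theta\cdot x_j}\prod_i(p^i_j)^{w_i},$$

where $0^0=1$. The *free prior* (1) is the design with the single type $(e_1,\dots,e_n)$.

At each step $t\in[T]$:

1. The algorithm chooses a rule $y^t$.
2. The adversary, knowing $y^t$ and the history, chooses a distribution of $(x,p^1,\dots,p^m,J)$ under which every expert is calibrated.
3. A sample is drawn and revealed. The loss of a rule $y$ is $L^t(y)=-\ln q_J(y)$.

The regret is $\sum_tL^t(y^t)-\inf_y\sum_tL^t(y)$.

Put $\ell(z)=\ln(1+e^z)$ and $F^t=\ln\sum_{k\ne J}q_k/q_J$, so that $L^t=\ell(F^t)$. On rules with positive weights, $F^t$ is either identically $-\infty$ or a log-sum-exp of affine functions, and so is convex. The loss $L^t$ is convex on all rules, as one sees by treating zero reports as limits of positive ones. By the weighted AM–GM inequality, for every $k$,

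$$\frac{q_k}{q_J}\le e^{-\theta\cdot(x_J-x_k)}\,\zeta^t(w),\qquad\text{where }\zeta^t(w):=\sum_i\frac{w_i}{p^{t,i}_J}\ge1. \tag{3}$$

### 3.3 The exponent of a design

Let $\mathcal A=\{x_j-x_k:x\in\mathcal X,\ j,k\in[n]\}$ and $A=|\mathcal A|$. This set is symmetric and contains $0$. Only the component of $\theta$ in the span of $\mathcal A$ affects forecasts, so we restrict $\theta$ to that span. There, $\|\theta\|:=\max_{a\in\mathcal A}a\cdot\theta$ is a norm.

**Definition 3.1.** A *relation* is an identity

$$a_0+\lambda_1a_1+\dots+\lambda_ra_r=0$$

in which $r\ge0$, every $a_s$ lies in $\mathcal A$, every $\lambda_s$ is positive, and $a_1,\dots,a_r$ are linearly independent. Its *length* is $1+\sum_s\lambda_s$. Let $\kappa$ be the greatest length of a relation, and let

$$\gamma=\frac{\kappa}{2\kappa+1}.$$

The vectors in a relation determine its coefficients, so $\kappa$ is finite. If $\mathcal A=\{0\}$, then $\kappa=1$. Otherwise the relation $a+(-a)=0$ shows that $\kappa\ge2$.

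Throughout, $C$ denotes a constant that depends only on the design (including $n$ and $d$) and may change from line to line.

### 3.4 Our algorithm

Assume $T\ge\max(m,16)$. Call step $t$ *ordinary* if $1/p^{t,i}_J\le M:=T/\ln T$ for every $i$. With $C_0$ the constant of Lemma 5.2 below, set

$$B=2C_0\ln T,\qquad\Lambda=B+\ln(nT),\qquad K=\{(w,\theta):\min_iw_i\ge T^{-2},\ \|\theta\|\le B\}.$$

By (3), on an ordinary step $0\le L^t(w,\theta)\le\Lambda$ for all $w\in\Delta^m$ and $\|\theta\|\le B$. The following lemma is proved in Appendix A.

**Lemma 3.2.** For $\delta\in(0,1]$, there is a partition of $K$ into at most $(C\ln^2T/\delta)^{m+d}$ convex cells such that the loss of any ordinary step varies by at most $\delta$ on each cell.

Take a *coarse* partition with $\delta=1/\ln T$ and a *fine* partition with $\delta=1/T$. Choose one *grid point* in each nonempty intersection of a coarse cell with a fine cell. Set

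$$\eta=\min\Big\{\Big(\frac{m\ln\ln T}{T}\Big)^{\gamma},\ \frac1{2\Lambda}\Big\},\qquad\eta'=\eta\ln T.$$

Let $\psi(z)=e^{-\eta\ell(z)}$ for $-\infty\le z\le\ln(1/\eta)$, and continue $\psi$ along its tangent line for larger $z$.

> **Algorithm 1.** Give every coarse cell and every grid point a score of 1. At each step $t$:
>
> 1. For each coarse cell $c$, let $y^t_c$ be the score-weighted average of its grid points.
> 2. Play the average $y^t$ of the $y^t_c$, weighted by the scores of the cells.
> 3. If the step is ordinary, multiply the score of each grid point $g$ by $e^{-\eta'L^t(g)}$, and the score of each coarse cell $c$ by $\psi(F^t(y^t_c))$.

### 3.5 Statement of results

**Theorem 3.3 (Lower bound).** For every design, every $m\ge2$ and every $T\ge600\kappa^{3/2}m$, there is an i.i.d. adversary against which every algorithm has expected regret at least

$$\frac{m^{1-\gamma}\,T^\gamma}{200\sqrt\kappa}.$$

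The experts are calibrated even conditionally on the question type.

**Theorem 3.4 (Upper bound).** For every design, every $T\ge\max(m,16)$ and every adversary, Algorithm 1 has expected regret at most

$$C\,(m\ln\ln T)^{1-\gamma}\,T^\gamma+C\,m\ln^2T.$$

The second term is of lower order when $T\ge m^2$. Thus $\gamma$ is the exact exponent of the minimax regret.

**Corollary 3.5.** Fix $m\ge2$.

(a) For the free prior on $n$ outcomes, the exponent is $n/(2n+1)$. If $n\ge\ln T$, the minimax regret is $\Omega(\sqrt{T/\ln T})$.

(b) Let $G$ be a graph with at least one edge. Let $n=2$, with one type $(e_u,e_v)$ for each edge $uv$, so that $\theta$ is a vector of Bradley–Terry corrections for the players. Then $\kappa$ is the length of the longest cycle of $G$, or $2$ if $G$ is a forest. In particular, computing the exponent of a design is NP-hard.

(c) The set of exponents of designs is $\{1/3\}\cup[2/5,1/2)$. The value $1/3$ occurs exactly when the prior has no effect, as in ordinary logarithmic pooling.

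*Proof.* View $e_u-e_v$ as a directed edge. Independent sets of such vectors are forests. A relation with $r\ge1$ is therefore a directed cycle, possibly of length two, with all coefficients equal to one. This gives (b), with hardness by reduction from Hamiltonian cycle. It also gives $\kappa=n$ in (a).

If $n\ge\ln T$, apply Theorem 3.3 using only $\kappa=\lceil\ln T\rceil$ of the outcomes. Then $(T/m)^\gamma\ge e^{-1/4}\sqrt{T/m}$.

For (c), we have seen that $\kappa=1$ if $\mathcal A=\{0\}$ and $\kappa\ge2$ otherwise. With $n=2$, $d=1$ and types $(1,0)$ and $(b,0)$, where $b\ge1$, we get $\kappa=1+b$. ∎

## 4 Proof of the lower bound

### 4.1 Outline of proof

We build one calibrated gadget for each vector in a longest relation. The gadgets for $a_1,\dots,a_r$ hold the best prior far from the origin. The gadget for $a_0$ occurs rarely and rewards a random expert. We find the rule with the smallest expected loss, which no algorithm can beat on i.i.d. data, and then improve on it in hindsight.

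### 4.2 A calibrated gadget

Calibration is a homogeneous linear condition on the joint law of a report and the outcome. It therefore makes sense for finite measures and is preserved when they are added.

**Lemma 4.1.** Let $a=x_j-x_k$ with $x\in\mathcal X$ and $j\ne k$. Let $(o_1,\dots,o_m)$ be a finitely supported random vector with positive, identically distributed coordinates, and let $\pi>0$. There is a measure of total mass $\pi(1+2\mathbb Eo_1)$, using only type $x$, under which every expert is calibrated. It consists of

- a *main part* of mass $\pi$, on which the loss is distributed as $\ell\big(\sum_iw_i\ln o_i-a\cdot\theta\big)$;
- a *filler*, on which every rule with positive weights has loss zero.

The filler restores calibration at no cost, because in each of its cases some expert rules out the wrong outcome. Example 1.1 is the case $o\equiv1$.

*Proof.* Let $P(v)$ be the forecast with probability $1/(1+v)$ on $j$ and $v/(1+v)$ on $k$. In the main part, the outcome is $j$ and expert $i$ reports $P(o_i)$. This gives the stated loss.

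For each value $v$ of $o_1$, the filler has two atoms, each with mass $\pi v\Pr[o_1=v]$ and outcome $k$. In the first, Expert 1 reports $P(v)$ and all the others are certain of $k$. In the second, Expert 1 is certain of $k$ and all the others report $P(v)$. On either atom, a rule with positive weights is certain of $k$.

Each expert reports $P(v)$ with mass $\pi\Pr[o_1=v]$ under outcome $j$, and with $v$ times that mass under outcome $k$. Reports of certainty are always correct. So every expert is calibrated. ∎

### 4.3 The hard distribution

Fix a relation of length $\kappa$. Each of its vectors has the form $x_j-x_k$ with $j\ne k$, since either all of them are nonzero or $\mathcal A=\{0\}$. Put

$$h=\frac1{6\kappa},\qquad\varepsilon=\Big(\frac{m}{10^4\,T}\Big)^{1/(2\kappa+1)}.$$

Note that $\varepsilon^\kappa\le10^{-4/3}<1/e$. Add together the following gadgets.

- For $s=1,\dots,r$, use $a=a_s$, $o\equiv1$ and main mass $\pi_s=h\lambda_s(1+\varepsilon)$. The total mass is $3\pi_s\le6h\lambda_s$.
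- For $a=a_0$, use main mass $\pi_0=h\varepsilon(1+e\varepsilon^\kappa)$. Draw $I$ uniformly from $[m]$, and set $o_I=e^{-m}/\varepsilon$ and $o_i=1/\varepsilon$ for $i\ne I$. The total mass is at most $2h\varepsilon(1+2/\varepsilon)\le6h$. We call a step drawn from this main part *rare*.

The masses sum to at most $6h\kappa=1$. On the remaining mass, all experts are certain and correct. The adversary samples from this distribution at every step.

By linear independence, there is a $\theta^*$ with $a_s\cdot\theta^*=\ln(1/\varepsilon)$ for $s=1,\dots,r$. The relation gives $-a_0\cdot\theta^*=(\kappa-1)\ln(1/\varepsilon)$. Let $y^*$ be the rule with uniform weights and parameter $\theta^*$, and put $z^*=\kappa\ln(1/\varepsilon)-1$.

**Lemma 4.2.** The rule $y^*$ minimizes the expected loss of a step.

*Proof.* Dropping the filler, the expected loss of $(w,\theta)$ is at least

$$\sum_{s=1}^r\pi_s\,\ell(-a_s\cdot\theta)+\frac{\pi_0}m\sum_{i=1}^m\ell\big(\ln\tfrac1\varepsilon-mw_i-a_0\cdot\theta\big).$$

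By Jensen's inequality, this is at least

$$\Phi(\theta):=\sum_{s=1}^r\pi_s\,\ell(-a_s\cdot\theta)+\pi_0\,\ell\big(\ln\tfrac1\varepsilon-1-a_0\cdot\theta\big).$$

Both inequalities are equalities for uniform weights. The function $\Phi$ is convex. Since $\ell'(\ln\varepsilon)=\varepsilon/(1+\varepsilon)$ and $\ell'(z^*)=1/(1+e\varepsilon^\kappa)$, we have

$$\nabla\Phi(\theta^*)=-h\varepsilon\Big(\sum_{s=1}^r\lambda_sa_s+a_0\Big)=0.\qquad∎$$

### 4.4 The gain from hindsight

*Proof of Theorem 3.3.* The rule $y^t$ is independent of the sample at step $t$. By Lemma 4.2, the algorithm's expected total loss is at least that of $y^*$.

Let $N_i$ count the rare steps with $I=i$. Group the experts into $\lfloor m/2\rfloor\ge m/3$ pairs. In each pair, give weight $\hat w_i=\frac3{2m}$ to the expert with the larger count, breaking ties arbitrarily, and weight $\frac1{2m}$ to the other. An unpaired expert gets weight $\frac1m$.

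The rules $y^*$ and $(\hat w,\theta^*)$ have the same loss except on rare steps. On a rare step, let $v=m\hat w_I-1\in\{0,\pm\frac12\}$. Since $z\le\ell(z)\le z+e^{-z}$, the second rule saves

$$\ell(z^*)-\ell(z^*-v)\ge v-e^{3/2}\varepsilon^\kappa\ge v-5\varepsilon^\kappa.$$

Write $\tau=\pi_0T/m$ and $D=N_1-N_2$. Summing over rare steps gives

$$\mathbb E[\text{Regret}]\ge\frac m6\,\mathbb E|D|-5\varepsilon^\kappa m\tau.$$

From $h\varepsilon\le\pi_0\le\varepsilon$ we get

$$\tau\ge\frac{(T/m)^{2\gamma}}{130\,\kappa}\ge\frac12\qquad\text{and}\qquad\varepsilon^\kappa\sqrt\tau\le\sqrt{\varepsilon^{2\kappa+1}T/m}=\frac1{100}.$$

The bound $\tau\ge\frac12$ uses $2\gamma\ge2/3$ and $T/m\ge600\kappa^{3/2}$.

The variable $D$ is a sum of $T$ independent symmetric variables with values in $\{0,\pm1\}$. So $\mathbb ED^2=2\tau$ and $\mathbb ED^4\le2\tau+12\tau^2\le16\tau^2$. By Hölder's inequality,

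$$\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\sqrt{\tau/2}.$$

Therefore

$$\mathbb E[\text{Regret}]\ge m\sqrt\tau\Big(\frac19-\frac1{20}\Big)\ge\frac{m\,(T/m)^\gamma}{200\sqrt\kappa}.\qquad∎$$

Reports of probability zero are only a convenience; Appendix A removes them.

## 5 Proof of the upper bound

### 5.1 Outline of proof

The function $e^{-\eta L^t}$ is concave wherever $F^t\le\ln(1/\eta)$. Beyond its usual complexity term, exponential weighting therefore pays only for steps on which the comparator has loss above roughly $\ln(1/\eta)$. An arbitrary rule in $K$ may have linearly many such steps. Section 5.2 shows that some nearly optimal rule has only about $T\eta^{1/\kappa}$ of them, and Section 5.3 shows that they cost $O(\eta)$ each on average. Both of these sections are deterministic. Section 5.4 takes expectations and handles the steps that are not ordinary.

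### 5.2 A nearly optimal prior is rarely very wrong

The first lemma is easiest to read for the free prior. There $f$ is a circulation, and $\theta$ cannot drop far along an edge that carries much flow. Flow on any edge must return along a path, which limits how far $\theta$ can rise along that edge.

**Lemma 5.1.** Suppose that $\sum_{a\in\mathcal A}f_aa=0$ and that $0\le f_a\le H\min(1,e^{-a\cdot\theta})$ for all $a\in\mathcal A$. Then, whenever $f_a>0$,

$$e^{-a\cdot\theta}\le e^d\,(AH/f_a)^{\kappa-1}.$$

*Proof.* Consider the pointed cone $\{g\in\mathbb R_{\ge0}^{\mathcal A}:\sum_ag_aa=0\}$. By Carathéodory's theorem, $f$ is a sum of at most $A$ vectors on its extreme rays. One of these, $g$, has $g_a\ge f_a/A$.

Every linear dependence $g'$ supported within the support of $g$ is a multiple of $g$. Otherwise $g\pm\delta g'$ would lie in the cone for small $\delta$, contradicting extremality. So if the support of $g$ is $\{a,a_1,\dots,a_r\}$, then $a_1,\dots,a_r$ are independent. The numbers $\lambda_s=g_{a_s}/g_a$ thus define a relation with $a_0=a$.

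Now $\lambda_sf_a/A\le g_{a_s}\le f_{a_s}\le He^{-a_s\cdot\theta}$. Hence

$$e^{-a\cdot\theta}=\prod_{s=1}^r\big(e^{a_s\cdot\theta}\big)^{\lambda_s}\le\prod_{s=1}^r\Big(\frac{AH}{\lambda_sf_a}\Big)^{\lambda_s}.$$

The claim follows from $\lambda^{-\lambda}\le e$, $r\le d$, $\sum_s\lambda_s\le\kappa-1$ and $AH/f_a\ge1$. ∎

**Lemma 5.2.** There is a constant $C_0\ge1$, depending only on the design, with the following property. Fix a finite set of steps, weights $w\in\Delta^m$, and a number $Z\ge\max\{2,\sum_t\zeta^t(w)\}$. Let $S(\theta)=\sum_tL^t(w,\theta)$. Then some $\theta$ satisfies

(a) $\|\theta\|\le C_0\ln Z$;

(b) $S(\theta)\le\inf S+C_0\ln Z$;

(c) $\#\{t:L^t(w,\theta)\ge z\}\le C_0Ze^{-z/\kappa}$ for every real $z$.

The infimum of $S$ need not be attained, so we add a penalty. We choose one whose gradient has the same form as that of an additional step.

*Proof.* Let $G(\theta)=\ln\sum_{a\in\mathcal A}e^{-a\cdot\theta}$, so that $\|\theta\|\le G(\theta)\le\|\theta\|+\ln A$. Since $S\ge0$, for each $\mu\in(0,1]$ the function $S+\mu G$ has a minimizer $\theta_\mu$. Let $q^t$ be the forecast of $(w,\theta_\mu)$ at step $t$, and define

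$$f_a=\mu\,e^{-a\cdot\theta_\mu-G(\theta_\mu)}+\sum_t\ \sum_{k\ne J:\ x_J-x_k=a}q^t_k,$$

where $x$ and $J$ are those of step $t$. Since $\nabla_\theta L^t=-\sum_{k\ne J}q^t_k(x_J-x_k)$, the first-order condition at $\theta_\mu$ reads $\sum_af_aa=0$.

There are at most $Z$ steps, so $f_a\le1+Z$. By (3), $q_k\le q_k/q_J$ and $G\ge0$, we also have $f_a\le(1+(n-1)Z)e^{-a\cdot\theta_\mu}$. Lemma 5.1 therefore applies with $H=nZ$. We show that $\theta=\theta_1$ has the three properties.

*(a)* Choose $a$ with $-a\cdot\theta_\mu=\|\theta_\mu\|$. It contributes the largest term of the sum defining $G$, so $f_a\ge\mu/A$. Lemma 5.1 gives

$$\|\theta_\mu\|\le d+(\kappa-1)\ln(A^2nZ/\mu).$$

This proves (a), and also shows that $G(\theta_\mu)\le C\ln(Z/\mu)$.

*(b)* Let $V(\mu)=\min(S+\mu G)$. Then $V(2\mu)\le V(\mu)+\mu G(\theta_\mu)$, and $V(\mu)\to\inf S$ as $\mu\to0$. Thus

$$S(\theta_1)\le V(1)\le\inf S+\sum_{b\ge1}2^{-b}\,C\ln(2^bZ)\le\inf S+C\ln Z.$$

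*(c)* For $z<1$, the claim holds because there are at most $Z$ steps. Let $z\ge1$ and $\mu=1$. On a step with loss at least $z$, we have $q_J\le e^{-z}<\frac12$. So some $k\ne J$ has $q_k\ge\frac1{2n}$, and hence $q_k/q_J\ge\frac{e^z}{2n}$. Label the step with $a=x_J-x_k$ for one such $k$.

Suppose that $R>0$ steps have label $a$. Then $f_a\ge R/(2n)$. Summing (3) over these steps and applying Lemma 5.1 gives

$$\frac{Re^z}{2n}\le Ze^{-a\cdot\theta_1}\le Ze^d\Big(\frac{2n^2AZ}{R}\Big)^{\kappa-1}.$$

This rearranges to $R\le CZe^{-z/\kappa}$. Summing over the $A$ labels proves (c). ∎

### 5.3 Regret on ordinary steps

In this subsection, all sums and counts range over ordinary steps. Let

$$Z=\max\Big\{2,\ \max_i\sum_t1/p^{t,i}_J\Big\}\le T^2,\qquad\mathrm{OPT}=\inf_y\sum_tL^t(y).$$

Note that $\sum_t\zeta^t(w)\le Z$ for every $w\in\Delta^m$.

**Lemma 5.3.** On every run of Algorithm 1,

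$$\sum_tL^t(y^t)-\mathrm{OPT}\le C\Big(\frac{m\ln\ln T}\eta+Z\eta^{1+1/\kappa}+\ln T\Big).$$

*Proof.* We choose a comparator in $K$ and then analyze the two levels of the algorithm.

*The comparator.* Take $w$ with $\inf_\theta\sum_tL^t(w,\theta)\le\mathrm{OPT}+1$. Lemma 5.2 gives a $\theta$ with $\|\theta\|\le B$ and total loss at most $\mathrm{OPT}+1+B$. Replace $w$ by $(1-\frac1T)w+\frac1{mT}\mathbf 1$, whose entries are at least $T^{-2}$. By convexity, this adds at most $\Lambda/T$ to each loss. Applying Lemma 5.2 to the new weights yields $u\in K$ with

$$\sum_tL^t(u)\le\mathrm{OPT}+C\ln T,\qquad\#\{t:L^t(u)\ge z\}\le C_0Ze^{-z/\kappa}\quad\text{for all }z. \tag{4}$$

Let $c$ be the coarse cell containing $u$. For every $y\in c$,

$$F^t(y)\le L^t(y)\le L^t(u)+1. \tag{5}$$

We will use the identity, valid for any $\alpha>0$,

$$\big(e^{-\alpha\ell}\big)''(z)=\alpha\,\ell''(z)\,(\alpha e^z-1)\,e^{-\alpha\ell(z)}. \tag{6}$$

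It shows that the decreasing function $e^{-\alpha\ell}$ is concave up to $\ln(1/\alpha)$ and convex afterwards.

*Within the cell.* Let $\omega^t$ be the normalized scores of the grid points of $c$, and put

$$E_t=L^t(y^t_c)+\frac1{\eta'}\ln\sum_g\omega^t_g\,e^{-\eta'L^t(g)}.$$

The cell has at most $e^{Cm\ln T}$ grid points, and one of them shares a fine cell with $u$. Telescoping the total score gives

$$\sum_tL^t(y^t_c)\le\sum_tL^t(u)+1+\frac{Cm\ln T}{\eta'}+\sum_tE_t.$$

If $F^t\le\ln(1/\eta')$ throughout $c$, then $e^{-\eta'L^t}$ is concave on $c$ by (6), and $E_t\le0$. By (4) and (5), there are at most $CZ(\eta')^{1/\kappa}$ other steps. On each of them, convexity of $L^t$ and Hoeffding's lemma give $E_t\le\eta'/(8\ln^2T)$. Since $\eta'=\eta\ln T$ and $1+1/\kappa\le2$, we conclude that

$$\sum_tL^t(y^t_c)\le\sum_tL^t(u)+1+\frac{Cm}\eta+CZ\eta^{1+1/\kappa}. \tag{7}$$

*Across cells.* Let $z_0=\ln(1/\eta)>0$. By (6), $\psi$ is concave and decreasing, and $\psi\le e^{-\eta\ell}$. For $z=z_0+v$ with $0\le v\le\Lambda$, we have

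$$\psi(z)=e^{-\eta\ell(z_0)}\big(1-\eta\,\ell'(z_0)\,v\big),$$

which is positive because $\eta\Lambda\le\frac12$. Using $-\ln(1-b)\le b+b^2$ on $[0,\frac12]$ and the convexity of $\ell$, we obtain

$$-\frac1\eta\ln\psi(z)\le\ell(z)+\eta\,(z-z_0)_+^2\qquad\text{for all }z\le\Lambda. \tag{8}$$

The function $\psi\circ F^t$ is positive and concave on $K$. At step $t$, the total score of the cells is therefore multiplied by at most $\psi(F^t(y^t))\le e^{-\eta L^t(y^t)}$. This total starts at no more than $e^{Cm\ln\ln T}$ and ends no lower than the score of $c$. Taking logarithms and applying (8) and (5) gives

$$\sum_tL^t(y^t)\le\sum_tL^t(y^t_c)+\frac{Cm\ln\ln T}\eta+\eta\sum_t\big(L^t(u)+1-z_0\big)_+^2.$$

By (4), the last sum is at most

$$\int_0^\infty2v\,C_0Z\,e^{-(z_0-1+v)/\kappa}\,dv\le CZ\eta^{1/\kappa}.$$

Combining this with (7) and (4) proves the lemma. ∎

### 5.4 The remaining steps

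*Proof of Theorem 3.4.* We first bound $\mathbb EZ$. Let $X^i_t=1/(Mp^{t,i}_J)$ if step $t$ is ordinary, and $X^i_t=0$ otherwise. Then $X^i_t\in[0,1]$, and by (2) its mean given the past is at most $n/M$. Since $e^X\le1+2X$ on $[0,1]$, we have $\mathbb E\exp(\sum_tX^i_t)\le e^{2nT/M}$. Summing over $i$ and applying Jensen's inequality gives $\mathbb E\max_i\sum_tX^i_t\le\ln m+2nT/M$. Thus

$$\mathbb EZ\le2+M\ln m+2nT\le4nT.$$

By Lemma 5.3 and the choice of $\eta$, the expected regret on ordinary steps is at most

$$C(m\ln\ln T)^{1-\gamma}T^\gamma+Cm\ln T\ln\ln T.$$

On the other steps the benchmark's loss is nonnegative, so it suffices to bound the algorithm's loss. Fix $t$ and let $Y=\max_i1/p^{t,i}_J$. Then $\mathbb EY\le mn$ by (2), and $L^t(y^t)\le B+\ln(nY)$ by (3). The function $v\mapsto(B+\ln(nv))/v$ is decreasing for $v\ge M$, so

$$\mathbb E\big[L^t(y^t)\,\mathbf 1\{Y>M\}\big]\le\frac\Lambda M\,\mathbb EY\le\frac{\Lambda mn\ln T}T.$$

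Summing over $t$ adds at most $Cm\ln^2T$. ∎

## 6 Conclusion

We have determined the minimax regret of generalized logarithmic pooling with calibrated experts, up to a power of $\ln\ln T$. For every fixed design the regret is polynomially smaller than $\sqrt T$, although the prior is unbounded. The exponent is set by the longest relation among the features, and it approaches $1/2$ as the number of outcomes grows.

We have not removed the factor $(\ln\ln T)^{1-\gamma}$, and we have not optimized the dependence of the upper bound on the design. Efficiency is also unresolved, since Algorithm 1 stores $T^{O(m+d)}$ scores. One alternative uses the fact that the functions $-\frac1\eta\ln\psi(F^t)$ are $\eta$-exp-concave on $K$. Continuous exponential weights has regret $O(\frac{m+d}\eta\ln T)$ on such losses [Hazan, Agarwal and Kale, 2007]. By (4) and (8), it attains Theorem 3.4 with $\ln T$ in place of $\ln\ln T$ after retuning $\eta$, and it needs only the mean of a log-concave density at each step. It remains open whether the optimal exponent can be reached in $O(mn)$ time per step, the cost of Neyman and Roughgarden's algorithm.

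## Appendix A: Deferred proofs

**Proof of Lemma 3.2.** Let $\rho=\delta/(2\Lambda)$. Cut the range $[-2\ln T,0]$ of each $\ln w_i$ into intervals of length at most $\rho$. Cut the range of $\theta$ by a grid of cubes of $\|\cdot\|$-diameter at most $\delta/2$. The resulting cells of $K$ are convex, and there are at most $(C\ln^2T/\delta)^{m+d}$ of them.

Suppose that $(w,\theta)$ and $(w',\theta')$ share a cell. Then $w'_i\ge(1-\rho)w_i$ for all $i$, so $w'=(1-\rho)w+\rho v$ for some $v\in\Delta^m$. On an ordinary step, convexity and $0\le L^t\le\Lambda$ give

$$L^t(w',\theta)\le L^t(w,\theta)+\rho\Lambda.$$

Replacing $\theta$ by $\theta'$ multiplies each ratio $q_k/q_J$ by at most $e^{\|\theta-\theta'\|}$, which adds at most $\delta/2$ to the loss. The total increase is at most $\delta$. ∎

**The lower bound with positive reports.** In the distribution of Section 4.3, replace each report $p$ by $(1-\delta)p+\frac\delta n\mathbf 1$. Independently, with probability $\delta$, redraw the outcome uniformly. The experts remain calibrated. Now let $\delta\to0$ with everything else fixed.

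On a main part whose outcome is not redrawn, the loss of any rule is at least $\ell(\ln(q_k/q_j))$. The quantity $\ln(q_k/q_j)$ converges to its former value uniformly over rules. So every rule has expected loss at least $\Phi(\theta^*)-o(1)$.

The comparators $(\hat w,\theta^*)$ are finite in number and have positive weights. Their losses converge to the former values when the outcome is not redrawn, and are $O(\ln(1/\delta))$ when it is. Hence the bound of Theorem 3.3 holds up to an additive $o(1)$. ∎

**Proposition A.1.** Let $m=n=2$, with the free prior and strictly positive reports. If the algorithm and the benchmark may use any real weights summing to one, the minimax regret is $\Omega(T)$.

*Proof.* Let the outcome be uniform. Expert 1 puts probability $4/5$ on a guess, and Expert 2 puts probability $3/5$ on a guess. Independently of the outcome, both guesses are right with probability $3/5$, only Expert 1's is right with probability $1/5$, and neither is right with probability $1/5$. Both experts are calibrated.

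By convexity and symmetry, $\theta=0$ is optimal for any weights. With $\theta=0$ and weights $(1+b,-b)$, the expected loss is convex in $b$, and its derivative at $b=0$ is $-\frac2{25}\ln\frac32<0$. So some fixed rule $u$ beats every rule with nonnegative weights by a constant $c>0$ in expectation.

The adversary uses this distribution at every step except the first step $\sigma$ at which the algorithm chooses a negative weight. Set $\sigma=T+1$ if there is none. At step $\sigma$ the outcome is uniform, the negatively weighted expert puts probability $1-\delta$ on a guess that is right with that probability, and the other expert reports $(\frac12,\frac12)$. The adversary takes $\delta$ small enough that the algorithm's expected loss on this step exceeds $(c+\ln5)T$.

Compare with $u$ if $\sigma>T$, and with the rule $y_1$ that follows Expert 1 otherwise. Since losses are nonnegative,

$$\text{Regret}\ge\sum_{t<\sigma}\big(L^t(y^t)-L^t(u)\big)+\mathbf 1\{\sigma\le T\}\Big(L^\sigma(y^\sigma)-\sum_{t=1}^TL^t(y_1)\Big).$$

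The rule $y_1$ loses at most $\ln5$ on each step other than $\sigma$, and at most $\ln2$ in expectation on step $\sigma$. The expected regret is therefore at least $c\,\mathbb E[\sigma-1]+cT\Pr[\sigma\le T]\ge cT$. ∎
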